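\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\SO}{\mathit{SO}}
\newcommand{\BO}{\mathit{BO}}

\begin{document}
\title{The Gains from Trade of the Random-Offerer Mechanism\\ when the Distributions Barely Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider bilateral trade with independent, bounded values. If some price separates the values of the seller from those of the buyer, then the random-offerer mechanism obtains at least half of the first-best gains from trade. For general distributions it may obtain less. We determine what happens near the boundary between these two cases. Say that the distributions are \emph{$\eps$-separated} if there is a price that each agent rejects with probability at most $\eps$. Posting this price obtains a $(1-\eps)$-fraction of the first best. Nevertheless, for every $\eps>0$ we construct $\eps$-separated distributions on which both the seller-offering and the buyer-offering mechanism obtain less than half of the first best. For $\eps=\frac12$, which is McAfee's median condition, both obtain less than a $0.485$-fraction. We then prove that the construction is asymptotically optimal, including the leading constant: as $\eps\to0$, the worst-case ratio of the random-offerer mechanism on $\eps$-separated distributions is
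\[
\frac12-\frac{1+o(1)}{4e^2}\left(\frac2e\right)^{1/\eps}.
\]
The same formula holds for the better of the two offering mechanisms.
\end{abstract}

\section{Introduction}

A seller owns an item that he values at $s$, and a buyer values the item at $b$. The values are private, and are drawn independently from commonly known distributions. Throughout, the distributions have bounded supports and may have atoms. The \emph{first-best} gains from trade (GFT) are $\OPT=\E(b-s)_+$. By the theorem of Myerson and Satterthwaite \cite{MS83}, mechanisms that are Bayesian incentive compatible, individually rational and budget balanced cannot in general obtain $\OPT$. The best such mechanism is called the \emph{second best}.

A simple alternative is to let one of the agents name a price. In the \emph{seller-offering} mechanism the seller makes the take-it-or-leave-it offer that maximizes his expected profit, and in the \emph{buyer-offering} mechanism the buyer does so. An agent who is indifferent accepts the offer, and ties between optimal offers are broken arbitrarily. We denote the GFT of these mechanisms by $\SO$ and $\BO$. The \emph{random-offerer} mechanism chooses between them by a fair coin and obtains $(\SO+\BO)/2$. The \emph{best-of} mechanism obtains $\max\{\SO,\BO\}$.

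The random-offerer mechanism always obtains half of the second best \cite{BCWZ17}, but not always half of the first best \cite{BDK21,CGMZ21}. In the counterexample of Babaioff, Dobzinski and Kupfer \cite{BDK21}, the seller almost always values the item more than the buyer does. We ask how far such a counterexample can be pushed in the opposite direction. Does the mechanism obtain half of the first best in markets where trade is usually efficient, and where even a fixed price works well?

\subsection*{Some Related Work}

Call a pair of distributions \emph{$\eps$-separated} if there is a price $p$ such that
\[
\Pr[s>p]\le\eps\qquad\text{and}\qquad\Pr[b<p]\le\eps .
\]
For $\eps=\frac12$ this says that a median of the seller is at most a median of the buyer. McAfee \cite{McAfee08} showed that a fixed price then obtains half of $\OPT$. In general, posting $p$ obtains at least $(1-\eps)\OPT$; see Colini-Baldeschi et al.\ \cite[Theorem 3.1]{CGKLT17}, who also study fixed prices as a function of the probability that trade is efficient.

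Blumrosen and Mizrahi \cite{BM16} analyzed the seller-offering mechanism, and Brustle et al.\ \cite{BCWZ17} introduced the random-offerer mechanism. Deng, Mao, Sivan and Wang \cite{DMSW22} proved that the latter obtains a constant fraction of $\OPT$. The constant was improved by Fei \cite{Fei22}, by Jo \cite{Jo26}, and then to $1/e$ by Bei, Wu and Zhou \cite{BWZ26}. For the second best, Liu, Qin, Ren and Wang \cite{LQRW26} showed that the worst-case fraction is exactly $\frac12$.

On the negative side, ratios below $\frac12$ were found by Cai, Goldner, Ma and Zhao \cite{CGMZ21} and in \cite{BDK21}, where the ratio is below $0.495$. This was lowered to about $0.482$ by Cai, Gupta, Li and Mehta \cite{CGLM26}, to about $0.460$ by Jo \cite{Jo26}, and to about $0.437$ by Shang and Chen \cite{SC26}. The pair of \cite{BDK21} is $\eps$-separated only for $\eps\ge0.998$, and the constants of \cite{Jo26,SC26} are approached in limits where $\Pr[b\ge s]$ tends to $0$.

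Let $\rho(\eps)$ be the infimum of $(\SO+\BO)/(2\cdot\OPT)$ over $\eps$-separated pairs with $\OPT>0$. The second best is at least as good as any fixed price, so the results above imply that $\rho(\eps)\ge\frac12-\frac\eps2$. A seller with value $0$ and an equal-revenue buyer show that $\rho(\eps)\le\frac12$ \cite{BDK21}. In particular, $\rho(0)=\frac12$. We know of no better earlier bound, in either direction, for small $\eps>0$.

\subsection*{Our Results}

We first show that an arbitrarily small overlap suffices to break the bound of $\frac12$.

\begin{theorem}\label{thm:hard}
For every $\eps\in(0,1)$ there is an $\eps$-separated pair of distributions for which $\max\{\SO,\BO\}<\frac12\cdot\OPT$. For $\eps=\frac12$ there is such a pair with $\max\{\SO,\BO\}<0.485\cdot\OPT$. Both statements hold for every way of breaking ties between optimal offers.
\end{theorem}

Thus, under McAfee's condition a fixed price has a strictly better worst-case guarantee than the random-offerer mechanism, even if the coin may be biased as a function of the distributions. Moreover, both offering mechanisms can lose more than half of the GFT in a market where a fixed price loses at most one percent. (We do not improve the bound of \cite{SC26} for unrestricted distributions.)

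Our main result is that for small $\eps$ these examples are the worst possible. Define $\rho_{\max}(\eps)$ like $\rho(\eps)$, but for the best-of mechanism.

\begin{theorem}\label{thm:main}
As $\eps\to0$, each of $\rho(\eps)$ and $\rho_{\max}(\eps)$ equals
\[
\frac12-\frac{1+o(1)}{4e^2}\left(\frac2e\right)^{1/\eps}.
\]
\end{theorem}

The loss of $\eps/2$ in the earlier guarantee is therefore replaced by an exponentially small one. We also give a weaker bound that is not asymptotic (Corollary \ref{cor:explicit}). For example, it raises the guarantee at $\eps=0.01$ from $0.495$ to more than $0.4999999$. The same phenomenon occurs when the overlap is measured by the probability that trade is inefficient, although here we do not determine the constant in the exponent.

\begin{theorem}\label{thm:prob}
For every small enough $\delta>0$, the infimum of $(\SO+\BO)/(2\cdot\OPT)$ over pairs with $\Pr[b<s]\le\delta$ and $\OPT>0$ is at least $\frac12-e^{-1/(12\delta)}$ and at most $\frac12-e^{-1/\delta}$.
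\end{theorem}

Here is an informal explanation of the formula. Let $0$ be the separating price, and suppose that the monopoly revenue from the buyer is $1$. A seller with value $s>0$ who trades only when $b\ge s/a$ can miss GFT of about $\ln\frac1a$. Such sellers have mass $\eps$, and for the buyer to shade his offers by a factor of $a$, their values must be spread over about $\eps/a$ scales. Each scale adds about $1$ to $\OPT$. Against this loss, the separated part of the market gives $\SO+\BO$ an advantage over $\OPT$, which in the critical case is $1-\ln2$ per agent. The loss outweighs the advantage once $\eps\ln\frac1a>1-\ln2$, that is, once $a<(2/e)^{1/\eps}$. The ratio then drops below $\frac12$ by an amount of order $a$.

\subsection*{Future Directions}

The value of $\rho(\frac12)$ remains open. It lies between $1/e$ and $0.485$. A particularly natural special case of McAfee's condition is that the two values are identically distributed, or more generally that the buyer's distribution stochastically dominates the seller's. Does the random-offerer mechanism obtain half of the first best in this case? Our construction does not apply, since it needs the upper tail of the seller to be much heavier than that of the buyer. It would also be interesting to find the right exponent in Theorem \ref{thm:prob}.

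\section{The Hard Distributions (Proof of Theorem \ref{thm:hard})}\label{sec:hard}

Adding the same constant to both values changes none of $\OPT$, $\SO$ and $\BO$. We therefore allow negative values, and always take the separating price to be $0$. We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$, and for an event $\mathcal E$ we write $\E[Z;\mathcal E]=\E[Z\cdot\one_{\mathcal E}]$.

The construction combines two known ingredients. Near $0$ we place a mirror-symmetric pair of equal-revenue distributions, a continuous analogue of the small example in \cite[Section 3]{BDK21}. Far from $0$, on each side, an equal-revenue tail of one agent faces a power-law tail of the other, a pairing that appears in \cite{CGLM26,Jo26}.

Fix $\eps\in(0,1)$, and let $q=1-\eps$ and $m=1/q$. For $a\in(0,1)$ let $\theta=\frac a{1+a}$ and $v=\theta^a$. Assume that $v\ge q$, which holds when $a$ is small enough. For a parameter $H$ let $M=Hq^{1/a}$ and $h=m(1-1/H)$, where $H$ is large enough that $M>m$. The buyer's distribution is supported in $[-H,H]$ and is given by
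\[
\Pr[b\ge t]=
\begin{cases}
(|t|/H)^a & t\in[-H,-M],\\
q & t\in[-M,0],\\
\frac1{m+t} & t\in[0,h]\cup[M,H],\\
\frac1{m+M} & t\in(h,M).
\end{cases}
\]
The seller's value is an independent copy of $-b$. We have $\Pr[b<0]=\Pr[s>0]=\eps$, so the pair is $\eps$-separated. By symmetry it suffices to bound $\BO$. In the next lemmas $\eps$ and $a$ are fixed and $H\to\infty$.

\begin{lemma}\label{lem:offers}
The unique optimal offer of a buyer with value $b\in(-H,h]$ is $-H$. Every optimal offer of a buyer with value $b\in[M,H]$ is at most $\theta b$.
\end{lemma}
\begin{proof}
Let $b\in(-H,h]$. The offer $-H$ gives a positive profit, so only offers in $[-H,b]$ can be optimal. Since $b<M$, an offer in $(0,b]$ is accepted with the same probability as $0$, and is not optimal. An offer $p\in[-H,\min\{b,0\}]$ gives a profit of at most
\[
\frac{b-p}{m-p}=1-\frac{m-b}{m-p},
\]
with equality at $p=-H$. Since $b<m$, this expression is strictly decreasing in $p$.

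Now let $b\in[M,H]$. The profit from $p\in[0,b]$ is the larger of $(b-p)q$ and $(b-p)(p/H)^a$. Both are strictly decreasing on $[\theta b,b]$.
\end{proof}

\begin{lemma}\label{lem:opt}
Let $T=q+\eps/a$. Then $\E[(b-s)_+;b\ge M]\to T$, and $\OPT\ge2T+2q\ln2-o(1)$.
\end{lemma}
\begin{proof}
Note that $\E b_+=\E s_-=O(\log H)$. Hence
\begin{align*}
\E[(b-s)_+;b\ge M]&=\int_{-H}^H\Pr[s\le t]\cdot\Pr[b\ge\max\{t,M\}]\,dt\\
&=\frac{\E s_-+qM}{m+M}+\int_M^H\frac{(t/H)^a}{m+t}\,dt\ \longrightarrow\ q+\frac{1-q}a .
\end{align*}
The event $s\le-M$ contributes the same amount to $\OPT$, and the intersection of the two events contributes at most $2\,\E b_+/(m+M)=o(1)$. The event $-h\le s\le0\le b\le h$ is disjoint from both. It contributes
\[
2\Pr[0\le b\le h]\cdot\E[b;0\le b\le h]\ \longrightarrow\ 2q\int_0^m\frac{dt}{m+t}=2q\ln2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:bo}
It holds that $\BO\le1+T-\Lambda+o(1)$, where
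\[
\Lambda=\frac{1-v}a-q\ln\frac1\theta-(v-q)(1-\theta).
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:offers}, buyers with $b\le h$ trade only with the seller $s=-H$. They contribute at most $(h+H)/(m+H)<1$. Buyers with $b\ge M$ contribute at most
\[
\E[(b-s)_+;b\ge M]-\E[b-s;\ M\le s<b<s/\theta].
\]
We show that the second term tends to $\Lambda$. Condition on $s=\sigma H$, where $q^{1/a}\le\sigma<1$. The buyer has density $(m+t)^{-2}$ on $[M,H)$ and an atom of mass $1/(m+H)$ at $H$. The conditional expectation is at most $\ln\frac1\sigma$, and it converges to
\[
\int_\sigma^{\sigma/\theta}\frac{t-\sigma}{t^2}\,dt=\ln\frac1\theta-(1-\theta)\quad\text{if }\sigma<\theta,
\qquad
\int_\sigma^1\frac{t-\sigma}{t^2}\,dt+(1-\sigma)=\ln\frac1\sigma\quad\text{if }\sigma>\theta .
\]
The variable $u=\sigma^a$ has density $1$ on $[q,1]$. By bounded convergence the limit is
\[
(v-q)\left(\ln\frac1\theta-(1-\theta)\right)+\frac1a\int_v^1\ln\frac1u\,du .
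\]
The last term equals $\frac{1-v}a-v\ln\frac1\theta$, so the limit is $\Lambda$.
\end{proof}

We can now prove Theorem \ref{thm:hard}. By Lemmas \ref{lem:opt} and \ref{lem:bo},
\begin{equation}\label{eq:ratio}
\limsup_{H\to\infty}\frac{\max\{\SO,\BO\}}{\OPT}\le\frac12-\frac{\Lambda-1+q\ln2}{2\,(\eps/a+q+q\ln2)} .
\end{equation}
As $a\to0$ we have $v=1-a\ln\frac1\theta+O(a^2\ln^2a)$. Therefore, uniformly in $\eps$,
\begin{equation}\label{eq:Lambda}
\Lambda=\eps\left(\ln\frac1a-1\right)+O(a\ln^2a).
\end{equation}
For fixed $\eps$ this tends to infinity, so the right-hand side of \eqref{eq:ratio} is below $\frac12$ for small $a$. For $\eps=\frac12$ take $a=\frac1{30}$. Then $v=0.8918\ldots$ and $\Lambda=1.1485\ldots$, so the right-hand side of \eqref{eq:ratio} is less than $\frac12-\frac{0.495}{31.7}<0.485$. This proves Theorem \ref{thm:hard}.

The same distributions give one direction of Theorem \ref{thm:main}. Define
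\begin{equation}\label{eq:lambda0}
\lambda_0=\frac1{2e^2}\left(\frac2e\right)^{1/\eps},\qquad\text{so that}\qquad
\eps\left(\ln\frac1{\lambda_0}-2\right)=1-(1-\eps)\ln2 .
\end{equation}

\begin{lemma}\label{lem:upper}
As $\eps\to0$, it holds that $\rho(\eps)\le\rho_{\max}(\eps)\le\frac12-(1-o(1))\frac{\lambda_0}2$.
\end{lemma}
\begin{proof}
Take $a=\lambda_0$. Then $a\ln^2a=o(\eps)$, and in particular $v\ge q$ for small $\eps$. By \eqref{eq:Lambda} and \eqref{eq:lambda0}, the numerator of the last fraction in \eqref{eq:ratio} is $\eps+o(\eps)$. Its denominator is $(2+o(1))\eps/\lambda_0$.
\end{proof}

\section{A Matching Guarantee (Proof of Theorem \ref{thm:main})}\label{sec:lower}

Fix any pair of distributions that is $\eps$-separated by the price $0$. Let $F(t)=\Pr[s\le t]$ and $G(t)=\Pr[b>t]$. Let $\pi(s)$ and $\beta(b)$ be the optimal profits of a seller with value $s$ and of a buyer with value $b$ when they make the offer. We use the following notation:
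\begin{align*}
q_s&=\Pr[s\le0], & c&=\pi(0), & A&=\E b_+, & \OPT^+&=\E(b-s_+)_+,\\
q_b&=\Pr[b\ge0], & c'&=\beta(0), & A'&=\E s_-, & \OPT^-&=\E(s_--b_-)_+ .
\end{align*}
The map $(s,b)\mapsto(-b,-s)$ exchanges the two rows and the two offering mechanisms, so every claim below has a \emph{mirror image}. Note that $G(t)\le\min\{1,c/t\}$ for $t>0$. Splitting the interval $[s,b]$ at $0$ gives
\begin{equation}\label{eq:split}
\OPT=\OPT^++\OPT^-\ge(1-\eps)(A+A').
\end{equation}

Fix an optimal offer $p(b)$ for every real $b$. If $\beta(b)=0$ then $\Pr[s<b]=0$ and every optimal offer yields zero GFT, so we may assume that $p(b)=b$. With this convention $p(b)\le b$, and $p$ is nondecreasing. Indeed, $F(p(b))$ is a subgradient of the convex function $\beta$ at $b$, so it is nondecreasing, and a buyer with a positive profit never chooses the higher of two prices with the same acceptance probability. We treat the seller's offers in the same way.

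We bound $\SO+\BO$ in two ways. The first is based on the profit of the offering agent. It suffices unless almost all types of both agents make offers that are rarely accepted. The second counts the missed trades directly, and is tight in the remaining case.

\subsection{The Profit of the Offerer}

Let $\beta_0(b)=\max\{0,\sup_{p\ge0}(b-p)F(p)\}$ be the buyer's profit when he is restricted to nonnegative offers, and let $\pi_0(s)$ be its mirror image. Clearly $\beta_0(b)\le\min\{\beta(b),b_+\}$. As in \cite{DMSW22,Fei22}, we bound profits by suggesting offers to the agents.

\begin{lemma}\label{lem:shade}
For every $\lambda\in(0,1)$ it holds that $\E\beta_0(b)\ge\OPT^+-\lambda A-\eps c\ln\frac1\lambda$.
\end{lemma}
\begin{proof}
Buyers with $b\le0$ contribute nothing to $\OPT^+$. For $b>0$ and $p\ge0$ we have
\begin{equation}\label{eq:pointwise}
(b-s_+)_+-(b-p)\cdot\one_{s\le p}\ \le\ p+(b-s)_+\cdot\one_{s>p}.
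\end{equation}
Take $p=\lambda b$. The first term on the right contributes $\lambda A$. The second vanishes unless $s>0$, which has probability at most $\eps$. For a fixed $s>0$ its expectation is at most $\int_s^{s/\lambda}G(t)\,dt\le c\ln\frac1\lambda$.
\end{proof}

\begin{lemma}\label{lem:extra}
It holds that
\[
\E[\beta(b)-\beta_0(b)]+\E[\pi(s)-\pi_0(s)]\ \ge\ \frac{\ln2}2\cdot\max\{c,c'\}-\eps(c+c').
\]
\end{lemma}
\begin{proof}
By symmetry assume that $c\ge c'$. Generate the buyer's value as $b=\sup\{t:\Pr[b\ge t]\ge w\}$ for a uniform quantile $w\in(0,1)$, and write $b_+=x(w)$. Similarly, write $s_-=y(u)$ for a uniform quantile $u$. The functions $x$ and $y$ are nonincreasing. For all values $b,s$ and all $u,w\in(0,1)$,
\begin{align}
\beta(b)-\beta_0(b)+c'\cdot\one_{b<0}&\ge u\,y(u)-(1-u)\,b_+,\label{eq:dev1}\\
\pi(s)-\pi_0(s)+c\cdot\one_{s>0}&\ge w\,x(w)-(1-w)\,s_-,\label{eq:dev2}\\
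\pi(s)-\pi_0(s)+c\cdot\one_{s>0}&\ge c-s_-.\label{eq:dev3}
\end{align}
The left-hand sides are nonnegative, so \eqref{eq:dev1} is trivial if $y(u)=0$. Otherwise, the offer $-y(u)$ is accepted with probability at least $u$. For $b\ge0$ this gives $\beta(b)\ge u(b+y(u))$, while $\beta_0(b)\le b$. For $b<0$ we use $u\,y(u)\le c'$. This proves \eqref{eq:dev1}, and \eqref{eq:dev2} is its mirror image. Inequality \eqref{eq:dev3} holds because $\pi(s)\ge c$ and $\pi_0(s)\le s_-$ for $s\le0$.

Let $\mu=\int_{1/2}^1\frac{w-1/2}w\,dw=\frac{1-\ln2}2$ and $u_1=\frac12+\mu$. We apply the inequalities as follows.
\begin{itemize}
\item For a buyer with quantile $w>\frac12$, use \eqref{eq:dev1} with $u=\frac32-w$. These buyers contribute at least
\[
\int_{1/2}^1u\,y(u)\,du-\int_{1/2}^1\left(w-\tfrac12\right)x(w)\,dw .
\]
\item For a seller with quantile in $(\frac12,u_1)$, use \eqref{eq:dev2} with a random $w$ of density $\frac{w-1/2}{\mu w}$ on $(\frac12,1)$. The mean of $w$ is $\frac1{8\mu}$, so these sellers contribute at least
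\[
\int_{1/2}^1\left(w-\tfrac12\right)x(w)\,dw-\left(1-\frac1{8\mu}\right)\int_{1/2}^{u_1}y(u)\,du .
\]
\item For a seller with quantile above $u_1$, use \eqref{eq:dev3}. These sellers contribute at least $(1-u_1)c-\int_{u_1}^1y(u)\,du$.
\end{itemize}
All other types contribute a nonnegative amount, and the indicator terms cost at most $\eps(c+c')$. The three contributions add up to
\[
\frac{\ln2}2\cdot c+\int_{1/2}^1y(u)k(u)\,du,\qquad\text{where }k(u)=u-1+\frac{\one_{u<u_1}}{8\mu}.
\]
The function $k$ is positive on $(\frac12,u_1)$ and negative on $(u_1,1)$, and $\int_{1/2}^1k(u)\,du=0$. Since $y$ is nonincreasing, $\int_{1/2}^1y(u)k(u)\,du\ge y(u_1)\int_{1/2}^1k(u)\,du=0$.
\end{proof}

These two lemmas already show that the distance from $\frac12$ is exponentially small.

\begin{corollary}\label{cor:explicit}
For every $\eps\in(0,1)$ it holds that $\rho(\eps)\ge\frac12-\frac e{2(1-\eps)}\cdot2^{-1/(4\eps)}$.
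\end{corollary}
\begin{proof}
Let $\lambda=e\cdot2^{-1/(4\eps)}$. If $\lambda\ge1$ there is nothing to prove. Otherwise, Lemma \ref{lem:shade}, its mirror image and Lemma \ref{lem:extra} give
\[
\SO+\BO\ge\E\pi(s)+\E\beta(b)\ge\OPT-\lambda(A+A')+(c+c')\left(\frac{\ln2}4-\eps-\eps\ln\frac1\lambda\right).
\]
The last factor is zero, and the claim follows from \eqref{eq:split}.
\end{proof}

\subsection{The Missed Trades}

For a seller with value $s$ let $\psi(s)=\inf\{z\ge0:p(z)\ge s\}$. The function $\psi$ is nondecreasing and $\psi(s)\ge s_+$. In the buyer-offering mechanism this seller trades whenever $b>\psi(s)$. The part of $\OPT^+$ that he misses is thus at most
\[
\ell(s)=\E_b[(b-s_+)_+;\ b\le\psi(s)].
\]
Let $\ell'(b)$ be the mirror image of $\ell(s)$. The threshold $\psi(s)$ plays the role of an ironed virtual cost, and the next lemma is a form of Myerson's payment identity \cite{Myerson81}.

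\begin{lemma}\label{lem:psi}
For every $t\ge0$ it holds that $\E[\psi(s);s\le t]\le c'+t$. In particular, $\psi(s)$ is finite almost surely.
\end{lemma}
\begin{proof}
Let $0\le b\le\psi(t)$ be finite. For $z\in[0,b)$ we have $p(z)<t$, and $p(z)<s$ whenever $\psi(s)>z$. Hence $F(p(z))\le F(t)-\Pr[s\le t,\ \psi(s)>z]$. Integrating over $z$,
\[
(b-t)F(t)\le\beta(b)=c'+\int_0^bF(p(z))\,dz\le c'+bF(t)-\E[\min\{\psi(s),b\};s\le t].
\]
So $\E[\min\{\psi(s),b\};s\le t]\le c'+t$. Now let $b$ increase to $\psi(t)$.
\end{proof}

\begin{lemma}\label{lem:account}
It holds that
\begin{align*}
\SO+\BO-\OPT\ \ge\ q_sc+q_bc'&-\E[\ell(s);s\le0]-\E[\ell'(b);b\ge0]\\
&-\E[\ell(s)-\pi(s);s>0]-\E[\ell'(b)-\beta(b);b<0].
\end{align*}
\end{lemma}
\begin{proof}
Consider the buyer-offering mechanism. A buyer with $b<0$ generates GFT of at least $\beta(b)$. A buyer with $b\ge0$ generates
\[
\E_s[(b-s_+)_+;s\le p(b)]+\E_s[s_-;s\le p(b)].
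\]
Since $p(b)\ge p(0)$ and $p(0)\le0$, the second term is at least $-p(0)F(p(0))=c'$. Therefore
\[
\BO\ge\OPT^+-\E\ell(s)+q_bc'+\E[\beta(b);b<0].
\]
Add this inequality to its mirror image.
\end{proof}

The next lemma bounds the terms that come from the overlap. Its proof is in Appendix \ref{app:tail}.

\begin{lemma}\label{lem:tail}
For every $\gamma\in(0,\frac12]$ there is $\lambda_\gamma>0$, which does not depend on the distributions, such that for every $\lambda\in(0,\lambda_\gamma)$,
\[
\E[\ell(s)-\pi(s);s>0]\le(1-q_s)\,c\left(\ln\frac1\lambda-3+4\gamma\right)+(1+\gamma)\lambda A+500\lambda c'.
\]
\end{lemma}

It remains to bound the terms that come from the separated part of the market. Assume that $\eps\le\frac12$, and let $\eta=\eps^2$. Define
\[
x^*=\sup\{t:\Pr[b\ge t]\ge\eta\},\qquad y^*=\sup\{t:\Pr[s\le-t]\ge\eta\}.
\]
Both numbers are nonnegative. We have $\Pr[b>x^*]\le\eta\le\Pr[b\ge x^*]$, and similarly for $y^*$. Call the buyer \emph{aggressive} if his offer at value $x^*$ is accepted with probability at most $\eta$. Call the seller aggressive if the same holds for his offer at value $-y^*$.

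\begin{lemma}\label{lem:core}
If both agents are aggressive, then
\[
\E[\ell(s);s\le0]+\E[\ell'(b);b\ge0]\le(q_sc+q_bc')\ln2+4\eta(c+c').
\]
\end{lemma}
\begin{proof}
The offer of the seller with value $-y^*$ has an expected revenue of at most $c$ and is accepted with probability at most $\eta$. He could also offer $0$. Thus
\[
q_by^*\le\pi(-y^*)\le c+\eta y^*.
\]
Since $q_b\ge\frac12$, it follows that $\pi(-y^*)\le c/(1-2\eta)\le(1+4\eta)c$. Let $Q=q_sq_b$, $\alpha=q_s\pi(-y^*)$ and $\alpha'=q_b\beta(x^*)$. Then $Qy^*\le\alpha$, and $q_sG(t)\le\min\{Q,\alpha/(y^*+t)\}$ for $t>0$.

For $s\le0$ we have $\ell(s)\le\int_0^{\psi(s)}G(t)\,dt\le\int_0^{x^*}G(t)\,dt+\eta\psi(s)$. By Lemma \ref{lem:psi} with $t=0$,
\[
\E[\ell(s);s\le0]-\eta c'\le\int_{y^*}^{x^*+y^*}\min\Big\{Q,\frac\alpha t\Big\}\,dt=\int_0^{x^*+y^*}\min\Big\{Q,\frac\alpha t\Big\}\,dt-Qy^*.
\]
Adding the mirror image, the sum in the lemma is at most $\eta(c+c')$ plus
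\[
\int_0^{x^*+y^*}\left(\min\Big\{Q,\frac\alpha t\Big\}+\min\Big\{Q,\frac{\alpha'}t\Big\}-Q\right)dt .
\]
The integrand is nonnegative for $t<t_0=(\alpha+\alpha')/Q$ and negative for $t>t_0$. So the integral is at most the integral over $[0,t_0]$, which is
\[
\alpha\ln\frac{\alpha+\alpha'}\alpha+\alpha'\ln\frac{\alpha+\alpha'}{\alpha'}\le(\alpha+\alpha')\ln2\le(1+4\eta)(q_sc+q_bc')\ln2 .
\]
Here a term with a zero coefficient is read as $0$. The lemma follows since $1+4\ln2<4$.
\end{proof}

\subsection{Putting the Bounds Together}

\begin{lemma}\label{lem:lower}
Fix $\gamma\in(0,\frac12]$ and let $\lambda=e^{5\gamma}\lambda_0$. If $\eps$ is small enough, depending only on $\gamma$, then
\[
\SO+\BO\ge\OPT-(1+\gamma)\lambda(A+A').
\]
\end{lemma}
\begin{proof}
Let $L=\ln\frac1\lambda$. By \eqref{eq:lambda0},
\begin{equation}\label{eq:L}
\eps(L-2)=1-(1-\eps)\ln2-5\gamma\eps .
\end{equation}

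Suppose first that some agent is not aggressive. By symmetry we may assume that it is the seller. His offer at value $-y^*$ is accepted with probability greater than $\eta$, so this offer is at most $c/\eta$. By monotonicity, the seller offers at most $c/\eta$ with probability at least $\eta$. The expected utility of the \emph{buyer} in the seller-offering mechanism is therefore at least
\[
\eta\cdot\E(b-c/\eta)_+=\eta A-\eta\int_0^{c/\eta}G(t)\,dt\ge\eta A-\eta c\left(1+\ln\frac1\eta\right).
\]
The sum $\SO+\BO$ is at least this utility plus $\E\pi(s)+\E\beta(b)$. Apply Lemma \ref{lem:shade} with parameter $\eta$, its mirror image with parameter $\lambda$, and Lemma \ref{lem:extra}. The terms $\eta A$ cancel, and we get
\[
\SO+\BO\ge\OPT-\lambda A'+\max\{c,c'\}\left(\frac{\ln2}2-\eps L-2\eps-\eps\ln\frac1\eta-\eta\Big(1+\ln\frac1\eta\Big)\right).
\]
By \eqref{eq:L}, the last factor tends to $\frac32\ln2-1>0$ as $\eps\to0$. This settles the first case.

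Now suppose that both agents are aggressive. Substitute Lemma \ref{lem:core}, Lemma \ref{lem:tail} and the mirror image of the latter into Lemma \ref{lem:account}. This gives
\[
\SO+\BO\ge\OPT-(1+\gamma)\lambda(A+A')+c\cdot\phi(q_s)+c'\cdot\phi(q_b),
\]
where
\[
\phi(r)=r(1-\ln2)-(1-r)(L-3+4\gamma)-4\eta-500\lambda .
\]
For small $\eps$ we have $L>3$, so $\phi$ is increasing. By \eqref{eq:L}, $\phi(1-\eps)=\gamma\eps-4\eps^2-500\lambda$, which is positive for small $\eps$. Since $q_s,q_b\ge1-\eps$, the lemma follows.
\end{proof}

By Lemma \ref{lem:lower} and \eqref{eq:split}, for every $\gamma\in(0,\frac12]$ and all small enough $\eps$,
\[
\rho(\eps)\ge\frac12-\frac{(1+\gamma)e^{5\gamma}}{1-\eps}\cdot\frac{\lambda_0}2 .
\]
Since $\gamma$ is arbitrary, this inequality and Lemma \ref{lem:upper} prove Theorem \ref{thm:main}.

\section{When Trade Is Almost Always Efficient (Proof of Theorem \ref{thm:prob})}

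Every $\frac\delta2$-separated pair satisfies $\Pr[b<s]\le\delta$. Since $2(1-\ln2)<1$, the upper bound follows from Lemma \ref{lem:upper}.

For the lower bound, suppose that $\Pr[b<s]\le\delta$. Let $\eps=\sqrt\delta$, and let $p_0$ be the smallest price with $\Pr[s>p_0]\le\eps$. Then $\Pr[s\ge p_0]\ge\eps$, so by independence $\Pr[b<p_0]\le\delta/\eps=\eps$. The pair is thus $\eps$-separated. We shift $p_0$ to $0$ and use the notation of Section \ref{sec:lower}. The following lemma replaces Lemma \ref{lem:shade}.

\begin{lemma}\label{lem:shade2}
For every $\lambda\in(0,1)$ it holds that
\[
\E\beta_0(b)\ge\OPT^+-\lambda A-2\delta c\ln\frac1\lambda-\eps c\left(3+\ln\frac1\eps\right).
\]
\end{lemma}
\begin{proof}
If $c=0$ then $\OPT^+=0$, so assume that $c>0$. Apply \eqref{eq:pointwise} with $p=\lambda b+2c\cdot\one_{b>c/\eps}$. Since $G(c/\eps)\le\eps$, the first term on the right contributes at most $\lambda A+2\eps c$. For the second term we distinguish between two kinds of sellers.

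Sellers with $s\in(0,2c]$ have mass at most $\eps$ and reject only if $b\le c/\eps$. Each contributes at most $\int_0^{c/\eps}G(t)\,dt\le c(1+\ln\frac1\eps)$. Sellers with $s>2c$ have mass at most $2\delta$, because $\Pr[b\le2c]\ge\frac12$. They reject only if $b<s/\lambda$, so each contributes at most $c\ln\frac1\lambda$.
\end{proof}

Take $\lambda=e^{-1/(12\delta)}$. Lemma \ref{lem:shade2}, its mirror image and Lemma \ref{lem:extra} give
\[
\SO+\BO\ge\OPT-\lambda(A+A')+\max\{c,c'\}\left(\frac{\ln2}2-\frac13-2\eps\Big(4+\ln\frac1\eps\Big)\right).
\]
For small $\delta$ the last factor is positive. By \eqref{eq:split}, the ratio is then at least $\frac12-\frac\lambda{2(1-\eps)}\ge\frac12-\lambda$. This proves Theorem \ref{thm:prob}.

\appendix
\section{The Loss in the Overlap (Proof of Lemma \ref{lem:tail})}\label{app:tail}

If $c=0$ then $b\le0$ almost surely and $\ell(s)=0$, so there is nothing to prove. Otherwise, scale the values so that $c=1$. Let $R(t)=tG(t)\in[0,1]$ for $t>0$, and let $L=\ln\frac1\lambda$. We assume that $L\ge16$ and $2e^4\lambda\le\gamma$. One more condition on $\lambda$ appears at the end.

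We bound the loss of each seller separately. The bound can fail only if $R$ is close to $1$ over a long range of scales and dips at one end of this range. We then show that few sellers are in such a position.

\paragraph{A bound for a single seller.}
For $s>0$ with $\psi(s)<\infty$ define
\[
z(s)=\lambda\psi(s)G(s),\qquad D(s)=\ell(s)-\pi(s)-z(s).
\]
By independence and Lemma \ref{lem:psi}, applied with $t=b$,
\begin{equation}\label{eq:charge}
\E[z(s);s>0]=\lambda\cdot\E[\psi(s);0<s<b]\le\lambda(c'+A).
\end{equation}
Fix $s$ and write $\psi=\psi(s)$ and $z=z(s)$. If $\psi G(s)\le1$ then $D(s)\le\ell(s)\le1\le L-3$. Otherwise let $\sigma=1/G(s)$. Then $\max\{1,s\}\le\sigma<\psi$ and $\psi/\sigma=z/\lambda$. Let $d=\int_\sigma^\psi(1-R(t))\frac{dt}t$. We have
\[
\ell(s)=\int_s^\psi G(t)\,dt-(\psi-s)G(\psi)\le(1-R(s))+\left(\ln\frac\psi\sigma-d\right)-(\psi-s)G(\psi),
\]
where we split the integral at $\sigma$ and used $G(t)\le G(s)$ on $[s,\sigma]$. Since $\pi(s)\ge(\psi-s)G(\psi)$,
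\begin{equation}\label{eq:D}
D(s)\le L-(z-1-\ln z)-d-R(s)-2(\psi-s)G(\psi).
\end{equation}
All four subtracted terms are nonnegative, so $D(s)\le L$ in every case.

Call $s$ \emph{exceptional} if $D(s)>L-3+4\gamma$. For an exceptional $s$, inequality \eqref{eq:D} implies that
\begin{equation}\label{eq:exc}
e^{-4}<z<e^2,\qquad d<3,\qquad\min\{R(s),R(\psi)\}<1-\gamma .
\end{equation}
To see the last claim, note that $s/\psi\le\lambda/z<e^4\lambda$. Thus $(\psi-s)G(\psi)\ge R(\psi)-e^4\lambda$, and $R(s)+2R(\psi)<3-4\gamma+2e^4\lambda\le3-3\gamma$. Using \eqref{eq:charge}, we obtain
\begin{equation}\label{eq:reduce}
\E[\ell(s)-\pi(s);s>0]\le(1-q_s)(L-3+4\gamma)+\lambda(c'+A)+3\Pr[s\text{ is exceptional}].
\end{equation}

\paragraph{Each level has a small mass.}
Define the \emph{level} of an exceptional $s$ to be the integer $j=\lfloor\ln\sigma\rfloor\ge0$, and let $J$ be the set of levels that occur. An exceptional $s$ of level $j$ satisfies $s<e^{j+1}$ and $\psi(s)>e^{j-4}/\lambda$. By Lemma \ref{lem:psi}, these values have a total mass of at most $\lambda e^{4-j}(c'+e^{j+1})$. Summing over $j\in J$,
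\begin{equation}\label{eq:mass}
\Pr[s\text{ is exceptional}]\le e^5\lambda\,(c'+|J|).
\end{equation}

\paragraph{There are few levels.}
Let $f(\tau)=1-R(e^\tau)\in[0,1]$. We claim that every $j\in J$ satisfies
\begin{equation}\label{eq:window}
\int_{j+1}^{j+L-4}f<3
\qquad\text{and}\qquad
\int_{j-1}^{j+1}f+\int_{j+L-4}^{j+L+4}f\ge\frac{\gamma^2}2 .
\end{equation}
Take an exceptional $s$ of level $j$. By \eqref{eq:exc}, $\ln\psi=\ln\sigma+L+\ln z$ lies in $(j+L-4,\,j+L+3)$, so the first inequality follows from $d<3$. For the second there are two cases. If $R(s)=s/\sigma<1-\gamma$, then $R(t)\le t/\sigma$ on $[(1-\gamma)\sigma,\sigma]$. If $R(\psi)<1-\gamma$, then $R(t)\le(1-\gamma)t/\psi$ on $[\psi,\psi/(1-\gamma)]$. In either case the integral of $(1-R(t))/t$ over this interval is at least $\int_{1-\gamma}^1\frac{1-u}u\,du\ge\gamma^2/2$. Since $\ln\frac1{1-\gamma}<1$, this proves \eqref{eq:window}.

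Let $n=\lfloor L/2\rfloor$, and partition the nonnegative integers into blocks $\{kn,\dots,kn+n-1\}$. Consider a block that meets $J$, and let $j_1$ and $j_2$ be the smallest and the largest elements of $J$ in it. All but at most $10$ elements $j$ of $J$ in the block satisfy $j_1+2\le j\le j_2-8$. For these elements,
\[
[j-1,\,j+1]\subseteq[j_1+1,\,j_1+L-4],\qquad[j+L-4,\,j+L+4]\subseteq[j_2+1,\,j_2+L-4].
\]
Almost every point lies in at most $2$ intervals of the first kind and in at most $8$ intervals of the second kind. By \eqref{eq:window}, the number of elements of $J$ in the block is at most
\[
10+\frac{2\cdot3+8\cdot3}{\gamma^2/2}\le\frac{70}{\gamma^2}.
\]
Moreover, $[j_1+1,\,j_1+L-4]$ contains the interval $I_k=[(k+1)n,\,(k+2)n-4]$, so $\int_{I_k}R(e^\tau)\,d\tau\ge n-7$. The intervals $I_k$ are disjoint, and $\int_{-\infty}^\infty R(e^\tau)\,d\tau=A$. Hence at most $A/(n-7)$ blocks meet $J$, and
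\[
|J|\le\frac{70A}{\gamma^2(n-7)}.
\]

Choose $\lambda_\gamma$ small enough that also $210e^5\le\gamma^3(n-7)$ for every $\lambda<\lambda_\gamma$. By \eqref{eq:mass}, the last term of \eqref{eq:reduce} is then at most $3e^5\lambda c'+\gamma\lambda A$. Since $1+3e^5<500$, the lemma follows. \qed

\end{document}
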